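# The Minimax Rate for Covariate-Specific Subgroups in Additive Mixed Effect Models Jumps at an Entropy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study longitudinal additive models in which each of $p$ covariates divides the $n$ subjects into its own latent subgroups. For large $p$ and independent covariates, we determine the minimax rate for the subgroup curves as a function of the number $T$ of visits per subject. The rate is discontinuous at $T^*=2\sum_j\log m_j/\log p$, where $m_j$ is the number of subgroups on covariate $j$. Below $T^*$, the squared error for $r$-smooth curves has exact order $\{p^2/(nT^2)\}^{2r/(2r+1)}+p^3/(nT^3)$, capped at one. Above $T^*$, every partition can be recovered and the oracle rate $(nT)^{-2r/(2r+1)}$ is attained, even with fewer visits than covariates. Crossing the threshold multiplies the effective sample size by a factor of order $p\log p$. The main step shows that, up to $T^*$, discrete memberships suppress Fisher information as strongly as Gaussian noise of variance $p$.

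## 1 Introduction

Patients who respond alike to one risk factor may respond differently to another. A subgroup analysis that respects this needs a separate partition for each covariate. Every subject then carries $p$ unknown labels, so longer follow-up should be needed as covariates are added. This paper determines how much is needed, and what can be learned with less.

Much of the theory of longitudinal clustering first estimates each subject's regression and then groups the estimates. Vogt and Linton (2017) do this for a single partition. Several partitions are allowed by Li, Yue and Zhang (2019) and Leng, Chen and Wang (2023). Bo and Zhang (2021) introduced the additive mixed effect model studied here. For fixed $p$ and $J$ knots, they state an error bound of order $J/T+J^{-2r}$. Unlike their bound for known memberships, it does not improve with $n$. They leave high-dimensional covariates as an open problem.

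Moment methods avoid classifying subjects. They have been developed for latent variable models (Anandkumar et al., 2014), categorical random coefficients (Gao and Pesaran, 2023), and panels with fewer periods than random coefficients (Botosaru and Powell, 2026). Ramesh, Murthy and Tyagi (2019) found a sample cost, quadratic in the ratio of active coefficients to measurements, for recovering a common support. Their lower bound uses Gaussian coefficients. A cubic cost caused by third moments is known in multi-reference alignment (Perry et al., 2019). The known transitions for mean curves (Cai and Yuan, 2011) and shared subspaces (Cai, Chakraborty and Kpotufe, 2026) are elbows, at which one term of the rate overtakes another.

A separate literature recovers one discrete vector from known linear measurements. There the threshold is the entropy of the vector divided by the capacity of a measurement. This goes back to coin weighing (Erdős and Rényi, 1963), and Reeves, Xu and Zadik (2019) proved an all-or-nothing transition at this point in sparse regression. Our $T^*$ has the same origin. However, failure to recover labels does not by itself limit the estimation of shared parameters. In an ordinary finite mixture, those parameters can converge at the oracle rate while the labels remain uncertain.

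We show that with covariate-specific subgroups, the minimax squared error per curve has order
$$
\begin{cases}
\min\Big\{1,\ \Big(\dfrac{p^2}{nT^2}\Big)^{\frac{2r}{2r+1}}+\dfrac{p^3}{nT^3}\Big\}, & 3\le T\le(1-\epsilon)T^*,\\[3mm]
(nT)^{-\frac{2r}{2r+1}}, & T\ge(1+\epsilon)T^*.
\end{cases}
$$

There are three contributions. First, the upper and lower bounds match without logarithmic gaps on both sides of the threshold, and they allow $p>n$ without sparsity. Second, we bound the Fisher information of a mixture with exponentially many components to its exact order, up to the entropy threshold. Third, the upper bounds allow unknown numbers of subgroups, arbitrary dependence between partitions, and arbitrary dependence among a subject's random effects and errors.

Section 2 gives the model and estimators, Section 3 states the theorems, and Section 4 discusses their scope. The proofs are in the Appendix.

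## 2 Methods

### 2.1 The model

For subjects $i=1,\dots,n$ and visits $t=1,\dots,T$, let
$$
Y_{it}=\sum_{j=1}^p f_{j,g_{ij}}(X_{itj})+e_{it},\qquad e_{it}=S_i^\top\beta+Z_{it}^\top b_i+\varepsilon_{it}. \tag{1}
$$
Here $g_{ij}\in\{1,\dots,m_j\}$ is the unobserved subgroup of subject $i$ on covariate $j$. The term $e_{it}$ collects baseline effects, random effects and errors. Its internal structure will not be used.

The targets are the partitions and the sets $\mathcal F_j=\{f_{j1},\dots,f_{jm_j}\}$. Write $\|\cdot\|$ for the $L_2[0,1]$ norm, $d_H$ for the associated Hausdorff distance, and $|\cdot|$ for the Euclidean norm. The loss is
$$
L=\frac1p\sum_{j=1}^p d_H^2(\widehat{\mathcal F}_j,\mathcal F_j).
$$

Fix integers $r\ge1$ and $m\ge2$, and positive constants $M,\Delta,\pi_0$. Let $\mathcal C$ be the set of $f\in W^{r,\infty}[0,1]$ with $\int f=0$ and $\max_{l\le r}\|f^{(l)}\|_\infty\le M$. Call a family $(v_k)$ in a Hilbert space *$\Delta$-separated* if
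$$
\Big\|\sum_k a_kv_k\Big\|\ge\Delta\max_k|a_k|\quad\text{whenever }\sum_k a_k=0.
$$
Equivalently, each member is at distance at least $\Delta$ from the affine hull of the others. For two curves this just says $\|v_1-v_2\|\ge\Delta$. If each of at most $m$ members moves by at most $\Delta/(2m)$, the family remains $\Delta/2$-separated.

### 2.2 Subgroup identification algorithm

#### 2.2.1 Initial estimates

Let $B_J(x)$ be an orthonormal basis of the mean-zero splines of degree $r$ with $J$ equally spaced interior knots. Then $|B_J(x)|^2\le CJ$, and projection onto this basis approximates every $f\in\mathcal C$ within $CJ^{-r}$ (de Boor, 1978). Choose a constant $J_0$ for which this error is at most $\Delta/(2m)$.

Fix a covariate $j$, and put
$$
U_{it}=B_{J_0}(X_{itj})Y_{it},\qquad W_{it}=B_J(X_{itj})Y_{it}.
$$
Averaging over subjects and ordered tuples of distinct visits, form
$$
\widehat\mu_s=\operatorname{ave}(U_{it_1}\otimes\cdots\otimes U_{it_s})\quad(s=1,2,3),\qquad
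\widehat N_1=\operatorname{ave}W_{it},\qquad \widehat N_2=\operatorname{ave}W_{it_1}U_{it_2}^\top .
$$

Let $\mathcal G$ be the set of probability measures with at most $m$ atoms, where the atoms have norm at most $M$, have weights at least $\pi_0$, and are $\Delta/2$-separated. Choose $\widehat G\in\mathcal G$ to minimize $\sum_{s\le3}|\widehat\mu_s-\int x^{\otimes s}dG|$. This problem has fixed dimension.

Let $\widehat\pi_k$ be the weights of $\widehat G$. Let $\widehat\lambda_k(x)=\widehat a_k+\widehat v_k^\top x$ be the barycentric coordinates of the projection of $x$ onto the affine hull of its atoms. Set
$$
\widehat\gamma_k=(\widehat a_k\widehat N_1+\widehat N_2\widehat v_k)/\widehat\pi_k. \tag{2}
$$
The initial estimate of the $k$th curve is the $L_2$ projection of $B_J^\top\widehat\gamma_k$ onto the closed convex set $\mathcal C$.

#### 2.2.2 Refinement and subgroup assignment

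Fix $\epsilon\in(0,1)$, and put $\delta=\epsilon/100$ and $T_1=\min(T,p)$. For an array of curves $h=(h_{jk})$ and a label vector $g$, define the residual
$$
D_{it}(h,g)=Y_{it}-\sum_j h_{j,g_j}(X_{itj}).
$$
Call $g$ *$a$-admissible* for subject $i$ under $h$ if $|D_{it}(h,g)|\le2p^a$ for all $t\le T_1$.

Let $\mathcal C_\delta\subset\mathcal C$ be a net of radius $p^{\delta-1}$ in the supremum norm, with $\log|\mathcal C_\delta|\le Cp^{(1-\delta)/r}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**Algorithm 1.** Split the subjects into two halves.

1. On the first half, compute initial estimates $\bar f_{jk}$ from $T_1$ visits, with $J$ a sufficiently large constant. Estimate each entry of $\widehat\mu_s,\widehat N_1,\widehat N_2$ by the median of its averages over $\lceil\log p\rceil$ disjoint groups of subjects of equal size.
2. Find $\tilde f_{jk}\in\mathcal C_\delta$ with $\|\tilde f_{jk}-\bar f_{jk}\|\le\Delta/16$ under which every subject in the first half has a $\delta$-admissible label vector.
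3. For each subject in the second half, minimize $\sum_{t\le T_1}D_{it}(\tilde f,g)^2$ over the $3\delta$-admissible vectors $g$.
4. Exchange the halves and repeat. Align the two labelings by matching nearest initial curves.
5. Given these labels, fit the additive spline model to all the data by least squares, with $J=\lceil(nT)^{1/(2r+1)}\rceil$.

If a search has no solution, return an arbitrary answer.

#### 2.2.3 The number of subgroups

We take $\widehat m_j$ to be the number of atoms of $\widehat G$. Only the upper bound $m$ is needed. The outcome $\widehat m_j=1$ declares that covariate $j$ has no subgroups.

## 3 Asymptotic properties

For given $m_1,\dots,m_p\le m$ and a constant $K>0$, let $\mathcal P$ be the class of models (1) satisfying the following conditions.

(A1) Every $f_{jk}$ belongs to $\mathcal C$.

(A2) Every $\mathcal F_j$ is $\Delta$-separated.

(A3) The $X_{itj}$ are independent and uniform on $[0,1]$.

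(A4) The pairs $(g_i,e_i)$ are i.i.d. across subjects and independent of the design, and $\pi_{jk}=P(g_{ij}=k)\ge\pi_0$.

(A5) $E\exp(|e_{it}|/K)\le2$.

So that the class is not degenerate, take $\pi_0\le1/(2m)$ and $M\ge M_0\Delta$, where $M_0$ depends only on $r$ and $m$. Define
$$
H=\sum_{j=1}^p\log m_j,\qquad T^*=\frac{2H}{\log p}.
$$
We assume $H\ge\kappa p$ for a fixed $\kappa\in(0,1/r]$. That is, a positive fraction of the covariates have subgroups. Throughout, $p$ is sufficiently large and limits are taken as $p\to\infty$. Positive constants $c,C$ depend only on $r,m,M,\Delta,\pi_0,K,\kappa,\epsilon$.

**Theorem 1.** *Let $n\ge p^\kappa$ and $3\le T\le(1-\epsilon)T^*$. Put*
$$
\rho_-=\min\Big\{1,\ \Big(\frac{p^2}{nT^2}\Big)^{2r/(2r+1)}+\frac{p^3}{nT^3}\Big\}.
$$

*(a) The initial estimator with $J=\lceil(nT^2/p^2)^{1/(2r+1)}\rceil$ satisfies, throughout $\mathcal P$,*
$$
EL\le C\rho_-,\qquad \max_jP(\widehat m_j\ne m_j)\le Cp^3/(nT^3).
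$$

*(b) Every estimator satisfies $\sup_{\mathcal P}P(L\ge c\rho_-)\ge1/8$.*

**Remark 1.** In this range, uniformly consistent estimation is possible exactly when $nT^3/p^3\to\infty$. With three visits, the required number of subjects is cubic in $p$, although there may be $e^H$ joint subgroups. The lower bound already holds with independent partitions and i.i.d. Gaussian errors of known variance.

**Theorem 2.** *Let $p^{1/r}\le n\le p^{1/\kappa}$ and $T\ge(1+\epsilon)T^*$. Put $\rho_+=(nT)^{-2r/(2r+1)}$.*

*(a) Uniformly over $\mathcal P$, Algorithm 1 recovers every $m_j$ and all $p$ partitions with probability tending to one, and $L=O_P(\rho_+)$.*

*(b) Every estimator satisfies $\sup_{\mathcal P}P(L\ge c\rho_+)\ge1/8$.*

**Remark 2.** For $n$ as in Theorem 2, the rate at $(1-\epsilon)T^*$ is $(\log^2p/n)^{2r/(2r+1)}$. At $(1+\epsilon)T^*$ it is $\{\log p/(np)\}^{2r/(2r+1)}$. An arbitrarily small fixed percentage of extra visits therefore improves the rate as much as multiplying the number of subjects by $p\log p$.

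**Theorem 3.** *Let $T\le(1-\epsilon)T^*$. There is a model in $\mathcal P$ with uniform labels such that every classifier, even one that knows the model, satisfies*
$$
\frac1p\sum_{j=1}^p\Big\{P(\widehat g_{ij}=g_{ij})-\frac1{m_j}\Big\}\le C\sqrt{T/p}.
$$

**Remark 3.** The right side tends to zero. Classification thus passes from random guessing to exact recovery at $T^*$, in analogy with Reeves, Xu and Zadik (2019). Theorem 1 needs more than this: it requires the exact order of the information that remains about the curves.

## 4 Discussion

A subject's labels can have entropy $H$, and one visit conveys about $\frac12\log p$ nats. Until the visits can convey all the labels, each covariate is seen through noise of variance of order $p$ created by the others. After that point, this noise can be removed. Entropy proportional to $p$ is a consequence of giving each covariate its own partition.

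The result bears on study design. For a fixed budget $N=nT$, the two terms in Theorem 1 are $\{p^2/(NT)\}^{2r/(2r+1)}$ and $p^3/(NT^2)$. Both favor fewer subjects with longer follow-up.

The theorems concern balanced data, independent covariates and affinely independent curves. They do not describe the window $T=(1+o(1))T^*$. Steps 2 and 3 of Algorithm 1 use exhaustive search, and we do not know whether a polynomial-time method attains the oracle rate when $T^*<T=o(p)$.

## Appendix

Write $I(w)=\int(w')^2/w$ and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. If the Fisher information is at most $I$ along a parameter interval of length $t$, the laws at its endpoints satisfy $\mathrm{Hel}^2\le t^2I/4$. Revealing additional variables cannot decrease the Hellinger distance.

**Lemma 1.** *Let $w$ be a positive Schwartz density on $\mathbb R$, with characteristic function $\varphi$ and second moment $v$. Then*
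$$
I(w)\le C+C(1+v)\int(1+\xi^6)|\varphi(\xi)|\,d\xi .
$$

*Proof.* We begin with the argument behind Glaeser's inequality. Put $A(x)=\sup_{|z-x|\le1}|w''(z)|$. Taylor's formula and $w\ge0$ give $|w'|\le w/h+hA/2$ for $0<h\le1$. Taking $h=\{w/(w+A)\}^{1/2}$ gives $(w')^2/w\le\frac94(w+A)$. Since $A(x)\le\int_{x-1}^{x+1}(\frac12|w''|+|w'''|)$,
$$
I(w)\le\tfrac94\big(1+\|w''\|_1+2\|w'''\|_1\big).
$$
For $k=2,3$, let $\psi(\xi)=\xi^k\varphi(\xi)$. Cauchy–Schwarz, Plancherel and integration by parts give
$$
\|w^{(k)}\|_1^2\le C\int(|\psi|^2+|\psi'|^2)\le C\int|\psi|(|\psi|+|\psi''|).
$$
Because $|\varphi|\le1$, $|\varphi'|\le\sqrt v$ and $|\varphi''|\le v$, we have $|\psi|+|\psi''|\le C(1+v)(1+|\xi|^k)$. Now use $x\le1+x^2$. ∎

Lemmas 2–4 concern one subject, so we drop $i$. Assume (A1)–(A3) and independent labels $g_1,\dots,g_p$. Let $V_j=(f_{j,g_j}(X_{tj}))_{t\le T}$. For a set $\mathcal N$ of covariates and a fixed $s>0$, put
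$$
R=\sum_{j\in\mathcal N}V_j+s\zeta,\qquad H_{\mathcal N}=-\sum_{j\in\mathcal N}\log\max_k\pi_{jk},
$$
where $\zeta$ is an independent standard normal vector. Let $q$ be the density of $R$ given the design $X$, and let $\mathcal I=\int\nabla q\nabla q^\top/q$.

**Lemma 2.** *For every $\mathcal N$,*
$$
E\,q(R)^{-1/2}\le(Cp)^{T/4}. \tag{3}
$$
*If $H_{\mathcal N}\ge\frac T2\log p+\alpha p$ for a fixed $\alpha>0$, then also*
$$
E\,q(R)\le(C/p)^{T/2},\qquad E\,\mathcal I_{tt}\le C/p\quad(t\le T). \tag{4}
$$
*The constants may depend on $s$ and $\alpha$.*

**Remark 4.** The second bound in (4) is the information in Gaussian noise of variance $p$, although the Gaussian part of $R$ has constant variance. We prove it by studying one new measurement given the others, an idea used by Reeves and Pfister (2019).

*Proof.* Let $Q$ be the $N(0,C_0pI_T)$ density. Given the labels, the coordinates of $R$ are independent, centered and sub-Gaussian with variance proxy $M^2p+s^2$. Hence $E\{1/Q(R)\}\le(Cp)^{T/2}$ if $C_0$ is large. Also $E\{Q(R)/q(R)\}=1$. Cauchy–Schwarz gives (3).

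Now assume the entropy condition. It implies $T=O(p/\log p)$, so $C^T=e^{o(p)}$. Choose $\delta_0\in(0,1)$ with $\delta_0\log(em/\delta_0)\le\alpha/4$. A Hamming ball of radius $\delta_0p$ then contains at most $e^{\alpha p/4}$ label vectors. Its prior probability is at most
$$
p^{-T/2}e^{-3\alpha p/4}. \tag{5}
$$

Let $h$ be the difference of two distinct curves of one covariate. It is $2M$-Lipschitz, has mean zero, and satisfies $\|h\|\ge\Delta$. Its range therefore contains an interval of length $\Delta$, on which the law of $h(X_{tj})$ dominates Lebesgue measure divided by $2M$. Consequently
$$
|Ee^{\mathrm i\xi h(X_{tj})}|\le1-\frac{\Delta}{2M}\Big(1-\Big|\frac{\sin(\xi\Delta/2)}{\xi\Delta/2}\Big|\Big)\le e^{-c(\xi^2\wedge1)}. \tag{6}
$$

Expand $Eq(R)=E\int q^2$ as an average over two independent label vectors. By Fourier inversion and (6), a pair at Hamming distance $d$ contributes at most
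$$
\Big(\frac1{2\pi}\int e^{-s^2\xi^2-cd(\xi^2\wedge1)}d\xi\Big)^T\le C^T(1+d)^{-T/2}.
$$
Splitting at $d=\delta_0p$ and using (5) proves the first bound in (4).

For the second bound, fix $t$. Let $\Pi$ be the posterior of $g_{\mathcal N}$ given $X$ and the remaining coordinates $R_{-t}$. It does not depend on row $t$ of $X$. Let $\chi$ be the largest $\Pi$-mass of a ball of radius $\delta_0p$. By Bayes' formula and (5),
$$
\chi\le C^Tp^{-T/2}e^{-3\alpha p/4}/q_-(R_{-t}),
$$
where $q_-$ is the density of $R_{-t}$ given $X$, and $q_-=1$ if $T=1$. Since $\chi\le1$, inequality (3) for $T-1$ visits gives
$$
E\chi\le E\chi^{1/2}\le C^Te^{-3\alpha p/8}\le e^{-\alpha p/4}.
$$

Let $w$ be the density of $R_t/\sqrt p$ given $(X,R_{-t})$. It is a finite Gaussian mixture. Let $\varphi$ and $v$ be as in Lemma 1. Write $|\varphi|^2$ as an average over two independent draws from $\Pi$, and integrate over row $t$ of $X$. The draws are within distance $\delta_0p$ with probability at most $\chi$, so (6) gives
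$$
E|\varphi(\xi)|^2\le e^{-s^2\xi^2/p}\big\{e^{-c\delta_0(\xi^2\wedge p)}+e^{-\alpha p/4}\big\}.
$$
Thus $\int(1+\xi^6)(E|\varphi|^2)^{1/2}d\xi\le C$. Moreover, $Ev^2\le ER_t^4/p^2\le C$. Lemma 1 and Cauchy–Schwarz give $EI(w)\le C$. Finally, $E\mathcal I_{tt}=EI(w)/p$. ∎

The visits are exchangeable, so the positive semidefinite matrix $E\mathcal I$ has equal diagonal entries and equal off-diagonal entries. Hence (4) implies
$$
u^\top(E\mathcal I)u\le\eta(u):=\frac Cp\Big\{|u|^2+\Big(\sum_tu_t\Big)^2\Big\}. \tag{7}
$$
If $u$ has independent, centered, bounded coordinates, then $E\eta(u)^k\le C(T/p)^k$ for $k\le3$.

Define the *reference model* by independent uniform labels, errors $e=\sigma\zeta$ with $\sigma=K/2$, and curves
$$
F_{jk}(x)=4\Delta\Big\{\cos(2\pi kx)-\frac1{m_j}\sum_{l=1}^{m_j}\cos(2\pi lx)\Big\}.
$$
These curves are $2\Delta$-separated, sum to zero over $k$, and are symmetric about $1/2$. The model belongs to $\mathcal P$. Write $\langle\cdot\rangle=E(\cdot\mid X,Y)$ and $c_{jk}=1\{g_j=k\}-1/m_j$.

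**Lemma 3.** *In the reference model, if $T\le(1-\epsilon)T^*$, then*
$$
\sum_{j,k}E\langle c_{jk}\rangle^2\le CT,\qquad \sum_{j,k,t}E\langle c_{jk}\zeta_t\rangle^2\le CT^2/p .
$$

*Proof.* We have $H-\frac T2\log p\ge\epsilon\kappa p$. Divide the covariates into a bounded number of blocks $\mathcal B$ with $|\mathcal B|\log m\le\epsilon\kappa p/2$. It suffices to sum over one block. Lemma 2 applies to its complement with $s=\sigma$, and $Y=R+\sum_{j\in\mathcal B}V_j$.

Let $q_Y$ be the density of $Y$ given $X$. The relative entropy of the posterior of $g_{\mathcal B}$ with respect to its prior is
$$
\Lambda=\big\langle\log\{q(R)/q_Y(Y)\}\big\rangle.
$$
Jensen's and Hölder's inequalities, with (4) for $R$ and (3) for $Y$, give
$$
Ee^{\Lambda/3}\le\{Eq(R)\}^{1/3}\{Eq_Y(Y)^{-1/2}\}^{2/3}\le C^T. \tag{8}
$$

We next use an entropy bound on linear statistics, in the spirit of Impagliazzo, Moore and Russell (2014). For a unit vector $a$, let $A=\sum_{j\in\mathcal B,k}a_{jk}c_{jk}$. By Hoeffding's lemma, $A$ is sub-Gaussian with variance proxy one under the prior, so $Ee^{A^2/4}\le\sqrt2$. The variational inequality for relative entropy gives $\langle A^2\rangle\le4(\Lambda+1)$. Applying Cauchy–Schwarz and maximizing over $a$, we obtain, for any square-integrable $W$,
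$$
\sum_{j\in\mathcal B,k}\langle c_{jk}W\rangle^2\le4(\Lambda+1)\langle W^2\rangle. \tag{9}
$$
Taking $W=1$ proves the first claim, since (8) implies $E\Lambda\le CT$.

Put $\bar\zeta=E(\zeta\mid X,R)=-\sigma\nabla\log q(R)$. The labels $g_{\mathcal B}$ are independent of $(X,R,\zeta)$, and $(X,R,g_{\mathcal B})$ determines $Y$. Hence $\langle c_{jk}\zeta_t\rangle=\langle c_{jk}\bar\zeta_t\rangle$ for $j\in\mathcal B$.

By (4), $E|\bar\zeta|^2\le CT/p$. By Jensen's inequality, $E|\bar\zeta|^4\le3T^2$. By (8), $E(\Lambda-C_1T)_+^2\le Ce^{-2T}$ for a large constant $C_1$. Use (9) with $W=\bar\zeta_t$, and bound $\Lambda$ by $C_1T+(\Lambda-C_1T)_+$. This gives
$$
\sum_{j\in\mathcal B,k,t}E\langle c_{jk}\zeta_t\rangle^2\le CT^2/p+CTe^{-T},
$$
which proves the second claim when $T\ge\log p$.

Suppose $T<\log p$, and fix $j$. Split the other covariates into two sets, each of entropy at least $\kappa p/3$. Write $\zeta=(\zeta^{(1)}+\zeta^{(2)})/\sqrt2$ with independent standard normal vectors. Then $Y=V_j+R_1+R_2$, and Lemma 2 applies to $R_1$ and $R_2$.

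The vector $\zeta^{(2)}-\zeta/\sqrt2$ is centered and independent of $(X,g,\zeta)$, so $\langle c_{jk}\zeta_t\rangle=\sqrt2\langle c_{jk}\zeta^{(2)}_t\rangle$. Conditioning on $(X,V_j+R_1,R_2)$ and using independence gives
$$
E\langle c_{jk}\zeta_t\rangle^2\le2\,E\big\{E(c_{jk}\mid X,V_j+R_1)^2\big\}\;E\big\{E(\zeta_t^{(2)}\mid X,R_2)^2\big\}.
$$
The last factor is at most $C/p$. For the other, let $q_{(l)}$ be the density of $V_j+R_1$ given $X$ and $g_j=l$. Bayes' formula bounds that factor by
$$
C\sum_lE\int\frac{(q_{(k)}-q_{(l)})^2}{q_{(k)}+q_{(l)}}\le C\sum_lE\,\mathrm{Hel}^2(q_{(k)},q_{(l)}).
$$
The two densities differ by the translation $u=((F_{jk}-F_{jl})(X_{tj}))_t$, which is independent of the design columns in $R_1$. By (7), the last display is at most $CT/p$. Summing over $j,k,t$ finishes the proof. ∎

For each $j$ with $m_j\ge2$, put $\bar F_j=(F_{j1}+F_{j2})/2$ and $h_j=(F_{j1}-F_{j2})/2$. For $\tau_j\in[1,\tau_0]$, replace the first two curves and their probabilities by
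$$
\bar F_j+\tau_jh_j,\quad\bar F_j-h_j/\tau_j,\qquad
\frac{2}{m_j(1+\tau_j^2)},\quad\frac{2\tau_j^2}{m_j(1+\tau_j^2)}. \tag{10}
$$
Choose the constant $\tau_0\in(1,3/2]$ so that no curve moves by more than $\Delta/m$. All these models belong to $\mathcal P$.

**Lemma 4.** *Let $T\le p/\log^2p$. Changing one $\tau_j$ by an amount $t$ changes the law of one subject by at most $Ct^2(T/p)^3$ in squared Hellinger distance.*

*Proof.* Write $\tau=\tau_j$. Reveal $g_j$ when $g_j\ge3$, and otherwise reveal only that $g_j\le2$. Only the latter case carries information about $\tau$. After subtracting the contribution of $\bar F_j$, we observe
$$
au+R_1+\dots+R_9,\qquad u=(h_j(X_{tj}))_t.
$$
The variable $a$ takes the values $a_-=-1/\tau$ and $a_+=\tau$. It has mean zero and variance one for every $\tau$. We have divided the other covariates into nine sets with $H_{\mathcal N}\ge cp$, and the Gaussian error into nine independent parts. Lemma 2 applies to each $R_l$.

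We use two facts from Bobkov, Chistyakov and Götze (2014, Lemmas 4.2 and 4.3).

- A sum of three independent uniform variables on intervals of lengths $\ell_1,\ell_2,\ell_3$ has Fisher information at most $2\sum_{l<l'}(\ell_l\ell_{l'})^{-1}$.
- A density of bounded variation is a mixture of uniform densities on intervals, such that the mean of $2/\text{length}$ equals its total variation.

For a smooth density, the intervals can be taken to be the components of its superlevel sets. Apply this to the density $q_l$ of $R_l$ on each line parallel to $u$. We get $R_l=O_l+\ell_lU_lu$, where $U_l$ is uniform on $[-\frac12,\frac12]$ and independent of $(X,O_l,\ell_l)$, and
$$
E(2/\ell_l\mid X)=\int|u^\top\nabla q_l|\le(u^\top\mathcal I_lu)^{1/2}.
$$
Given $u$, the lengths are independent, and (7) gives $E(1/\ell_l\mid u)\le\eta(u)^{1/2}$.

Reveal all $(O_l,\ell_l)$, whose law does not involve $\tau$. The observation reduces to the scalar $a+W$, where $W=\sum_l\ell_lU_l$ has a symmetric unimodal density $w$. Let $I_1,I_2,I_3$ be the Fisher informations of the three consecutive triples in this sum. They are independent given $u$, with conditional means at most $6\eta(u)$. Therefore
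$$
E(I_1I_2I_3)\le C(T/p)^3.
$$
It remains to bound the information in $a+W$ about $\tau$ by $CI_1I_2I_3$, uniformly in $\tau$.

If every $\ell_l<6$, each triple has variance at most $9$, so $I_1,I_2,I_3\ge1/9$. Revealing the label bounds the information by $C(1+I_1)\le CI_1I_2I_3$.

Otherwise some $\ell_l\ge6$. Write $w(x)=\ell_l^{-1}P(|x-W_0|\le\ell_l/2)$, where $W_0$ is the sum of the other eight terms. Symmetry of $W_0$ gives $w(x)\ge w(0)/2$ for $|x|\le3$. Since $a_+-a_-\le3$ and $w$ is unimodal, the density $P_\tau(y)=E_\tau w(y-a)$ satisfies
$$
w(y-z)\le2\max_\pm w(y-a_\pm)\le CP_\tau(y)\qquad(a_-\le z\le a_+).
$$
The functional $\phi\mapsto\partial_\tau E_\tau\phi(a)$ is a combination of $\phi(a_\pm)$ and $\phi'(a_\pm)$ with bounded coefficients, and it vanishes on quadratics. Taylor's formula gives $|\partial_\tau P_\tau(y)|\le C\int_{a_-}^{a_+}|w'''(y-z)|\,dz$. Hence
$$
\int\frac{(\partial_\tau P_\tau)^2}{P_\tau}\le C\int\frac{(w''')^2}{w}\le CI_1I_2I_3 .
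$$
The last step holds because $w'''(W)/w(W)$ is the conditional expectation, given $W$, of the product of the scores of the three triples. ∎

We use Assouad's argument (Tsybakov, 2009, Chapter 2) in the following form. Index models in $\mathcal P$ by $\{0,1\}^d$. Suppose the loss between two vertices is at least $\rho$ times the fraction of coordinates in which they differ. Suppose also that flipping coordinate $l$ changes the law of one subject by at most $\omega_l$ in squared Hellinger distance. Then
$$
\frac nd\sum_l\omega_l\le\frac14\quad\Longrightarrow\quad\sup_{\mathcal P}P(L\ge\rho/32)\ge\frac18\ \text{ for every estimator.} \tag{11}
$$
Indeed, the total variation distances between neighboring sample laws average at most $1/2$. Under the uniform prior, any estimated vertex therefore has expected error fraction at least $1/4$. That fraction is at least $1/8$ with probability at least $1/8$. Rounding an estimator to the nearest vertex in the metric $\sqrt L$ gives (11).

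**Lemma 5.** *Suppose $\sum_{j,k,t}E\langle c_{jk}\zeta_t\rangle^2\le Cp\Gamma$ in the reference model. Then every estimator satisfies*
$$
\sup_{\mathcal P}P\big(L\ge c\min\{1,(n\Gamma)^{-2r/(2r+1)}\}\big)\ge1/8 .
$$

*Proof.* We deform the curves without changing the distribution of their values. Choose a closed interval in $(0,1/2)$ on which $|F_{j1}'|\ge c$ whenever $m_j\ge2$. This is possible because only finitely many nonconstant trigonometric polynomials occur. Divide it into equal intervals $A_1,\dots,A_J$.

Let $\psi_l$ be a fixed smooth bump of height one, rescaled to have support inside $A_l$, and extended by $\psi_l(1-z)=\psi_l(z)$. For $m_j\ge2$, put
$$
\Psi_j(z)=z+\sum_{l=1}^J\theta_{jl}\psi_l(z),\qquad f_{jk}=F_{jk}\circ\Psi_j^{-1},\qquad0\le\theta_{jl}\le bJ^{-r}.
$$
For a small constant $b$, the map $\Psi_j$ is an increasing bijection of $[0,1]$ with $1/2\le\Psi_j'\le2$. Its inverse has uniformly bounded derivatives through order $r$. Moreover,
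$$
\Psi_j'(z)+\Psi_j'(1-z)=2. \tag{12}
$$
By (12) and symmetry, $\int f_{jk}=0$. For small $b$, no curve moves by more than $\Delta/m$. These models therefore belong to $\mathcal P$ when $M_0$ is large enough.

Put $z_{tj}=\Psi_j^{-1}(X_{tj})$, with $\Psi_j$ the identity if $m_j=1$, and let $\tilde X_{tj}=\min(z_{tj},1-z_{tj})$. By (12), $\tilde X_{tj}$ is uniform on $[0,1/2]$ for every $\theta$. Given $\tilde X_{tj}=x$, the variable $z_{tj}$ equals $x$ or $1-x$ with probabilities $\Psi_j'(x)/2$ and $\Psi_j'(1-x)/2$. Also
$$
Y_t=\sum_jF_{j,g_j}(\tilde X_{tj})+\sigma\zeta_t.
$$
Thus the law of $(\tilde X,g,\zeta,Y)$ is free of $\theta$, and $\langle c_{jk}\zeta_t\rangle$ is the same function of $(\tilde X,Y)$ for every $\theta$.

Since $\sum_kF_{jk}=0$, the score of $(X,Y)$ for $\theta_{jl}$ is
$$
-\frac1\sigma\sum_t\frac{\psi_l(z_{tj})}{\Psi_j'(z_{tj})}\sum_kF_{jk}'(z_{tj})\langle c_{jk}\zeta_t\rangle .
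$$
Given $(\tilde X,Y)$, its $T$ summands are independent. Each has conditional mean zero, because $\psi_l$ is symmetric and $F_{jk}'$ is antisymmetric about $1/2$. The Fisher information is therefore at most $C\iota_{jl}$, where
$$
\iota_{jl}=\sum_{k,t}E\big[1\{\tilde X_{tj}\in A_l\}\langle c_{jk}\zeta_t\rangle^2\big].
$$
These numbers do not depend on $\theta$, and their sum is at most $Cp\Gamma$.

Now restrict to $\theta_{jl}\in\{0,bJ^{-r}\}$. There are $d\asymp pJ$ coordinates. Each $\Psi_j$ maps $A_l$ onto itself, so each differing coordinate contributes at least $cb^2J^{-2r-1}$ to the squared distance between the two versions of $f_{j1}$. The perturbations are small enough that nearest curves have the same index. Hence (11) applies with $\rho=cb^2J^{-2r}$, provided $Cnb^2J^{-2r-1}\Gamma\le1/4$. Take $J=\lceil(n\Gamma)^{1/(2r+1)}\rceil$ and $b$ small. ∎

We return to general models in $\mathcal P$. For a fixed covariate $j$, let $\gamma_k^0$ and $\gamma_k$ be the coefficients of $f_{jk}$ in $B_{J_0}$ and $B_J$. Put
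$$
\mu_s=\sum_k\pi_{jk}(\gamma_k^0)^{\otimes s},\qquad N_1=\sum_k\pi_{jk}\gamma_k,\qquad N_2=\sum_k\pi_{jk}\gamma_k(\gamma_k^0)^\top .
$$
Define $\varrho_0=\sum_{s\le3}|\widehat\mu_s-\mu_s|$ and $\varrho_1=|\widehat N_1-N_1|+|\widehat N_2-N_2|$.

**Lemma 6.** *For any values of the moment estimates, the initial estimator satisfies*
$$
d_H(\widehat{\mathcal F}_j,\mathcal F_j)\le C(\varrho_0+\varrho_1+J^{-r}),
$$
*and $\widehat m_j=m_j$ if $\varrho_0\le c$. For the averages of Section 2.2.1 and $3\le T\le p$,*
$$
E\varrho_0^2\le\frac{Cp^3}{nT^3},\qquad E\varrho_1^2\le\frac{CJp^2}{nT^2}.
$$

*Proof.* The measure $G=\sum_k\pi_{jk}\delta_{\gamma_k^0}$ belongs to $\mathcal G$. Its first three moments are therefore within $2\varrho_0$ of those of $\widehat G$. Let $\lambda_k$ be its barycentric coordinates, and let $\widehat\gamma_l^0$ be the atoms of $\widehat G$. All barycentric coordinates have bounded coefficients, by separation.

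Integrate the cubic $\lambda_k(x)\widehat\lambda_l(x)(x-\widehat\gamma_l^0)$ against both measures. Its integral under $\widehat G$ is zero, so
$$
\pi_{jk}\,|\widehat\lambda_l(\gamma_k^0)|\,|\gamma_k^0-\widehat\gamma_l^0|\le C\varrho_0 .
$$
Since $\sum_l\widehat\lambda_l=1$, some $l$ has $\widehat\lambda_l(\gamma_k^0)\ge1/m$. Every atom of $G$ is thus within $C\varrho_0$ of an atom of $\widehat G$, and conversely by symmetry.

If $\varrho_0\le c$, separation makes this correspondence a bijection. After relabeling, $\widehat\lambda_k(\gamma_l^0)=1\{k=l\}+O(\varrho_0)$, and $\widehat\pi_k=\int\widehat\lambda_kd\widehat G=\pi_{jk}+O(\varrho_0)$. By (2),
$$
\widehat\pi_k\widehat\gamma_k=\sum_l\pi_{jl}\widehat\lambda_k(\gamma_l^0)\gamma_l+O(\varrho_1)=\pi_{jk}\gamma_k+O(\varrho_0+\varrho_1).
$$
Projection onto $\mathcal C$ does not increase the error, which proves the distance bound. If $\varrho_0>c$, that bound follows from $d_H\le2M$.

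Each moment entry averages products $\prod_{l\le s}\phi_l(X_{it_lj})Y_{it_l}$, where the $\phi_l$ are centered basis functions of unit norm. Given $(g_i,e_i)$, write
$$
\phi_l(X_{itj})Y_{it}=\int\phi_lf_{j,g_{ij}}+\xi_{lt}.
$$
The $\xi_{lt}$ are centered and independent across visits, with conditional variance at most $C(p+e_{it}^2)$. The entry is therefore unbiased.

Expand the product. Two products of $a$ factors $\xi$ are uncorrelated unless they use the same set of visits. By (A5), their within-subject average has second moment at most $CT^{-2a}T^ap^a$. Since $T\le p$, the entry has variance at most $C(p/T)^s/n$. There are $O(1)$ entries of order at most three in $\varrho_0$, and $O(J)$ entries of order at most two in $\varrho_1$. ∎

**Lemma 7.** *Let $T\ge(1+\epsilon)T^*$ and $a\in\{\delta,3\delta\}$. Fix $h_{jk}\in\mathcal C$ with $\|h_{jk}-f_{jk}\|\le\Delta/8$, and put*
$$
v_i(g)=\sum_j\|h_{j,g_j}-f_{j,g_{ij}}\|^2.
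$$
*Given $(g_i,e_i)$, the probability that some $g$ with $v_i(g)\ge p^{4a}$ is $a$-admissible under $h$ is at most $e^{-cp}$.*

*Proof.* The residuals $D_{it}(h,g)$ are conditionally independent over $t$. Each is a constant plus a sum of independent, bounded, centered variables with total variance $v_i(g)$. By the Berry–Esseen theorem, $g$ is admissible with probability at most $\{Cp^a/\sqrt{v_i(g)}\}^{T_1}$.

For large $p$ we have $T_1\ge(1+\epsilon)T^*$. There are $e^H$ label vectors. Those with $v_i(g)\ge p/\log p$ contribute at most
$$
\exp\{H-(1-3a)\tfrac{T_1}2\log p\}\le e^{-\epsilon H/2}.
$$
Each wrong label contributes at least $(7\Delta/8)^2$ to $v_i(g)$. The remaining vectors therefore lie within Hamming distance $Cp/\log p$ of $g_i$, and number $e^{o(p)}$. Each of them with $v_i(g)\ge p^{4a}$ is admissible with probability at most $(Cp^{-a})^{T_1}\le e^{-cp}$. ∎

**Proof of Theorem 1.** Since $T^*\le p$ for large $p$, part (a) follows from Lemma 6, Markov's inequality and $L\le4M^2$.

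For part (b), Lemmas 3 and 5 with $\Gamma=T^2/p^2$ give the first term of $\rho_-$, capped at one. If $T>p/\log^2p$, this term dominates, because $n\ge p^\kappa$ implies
$$
\frac{p^3}{nT^3}\le\frac{\log^6p}{n}\le Cn^{-2r/(2r+1)}.
$$

If $T\le p/\log^2p$, use the models (10) with $\tau_j\in\{1,1+t\}$, where $t^2=b^2\min\{1,p^3/(nT^3)\}$ and $b$ is a small constant. This cube has dimension of order $p$. Each differing coordinate contributes at least $ct^2/p$ to the loss. Lemma 4 verifies the hypothesis of (11), which gives the second term, capped at one. The larger of the two bounds has order $\rho_-$. ∎

**Proof of Theorem 2.** Jensen's inequality gives $\sum_{j,k,t}E\langle c_{jk}\zeta_t\rangle^2\le pT$ for every $T$. Lemma 5 with $\Gamma=T$ proves part (b).

For part (a), conditions (A4) and (A5) and the range of $n$ imply that the following event has probability tending to one: every subgroup contains at least a fraction $\pi_0/2$ of each half, and $|e_{it}|\le p^\delta$ for all $i\le n$ and $t\le T_1$. We work on this event, which does not involve the design.

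*Initial estimates.* Since $p/T_1\le C\log p$, each group average in Step 1 has variance at most $C\log^4p/n=o(1)$, by Lemma 6. Each median is therefore within any fixed tolerance of its target with probability at least $1-p^{-2}$. There are $O(p)$ entries in all. By Lemma 6, with probability tending to one, all $\widehat m_j=m_j$ and, after relabeling,
$$
\max_{j,k}\|\bar f_{jk}-f_{jk}\|\le\Delta/20.
$$

*Refinement.* The net points nearest the true curves, with the true labels, meet the requirements of Step 2. Every array allowed in that step is within $\Delta/8$ of the truth in each entry.

Fix any net array $h$ with this last property, and let $\mathcal E(h)=\sum_{j,k}\|h_{jk}-f_{jk}\|^2$. The numbers $v_i(g_i)$ are at most $\mathcal E(h)$, and their average over the first half is at least $\pi_0\mathcal E(h)/2$. So at least a fraction $\pi_0/4$ of these subjects have $v_i(g_i)\ge\pi_0\mathcal E(h)/4$. Also $v_i(g)\ge v_i(g_i)$ for every $g$.

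If $\mathcal E(h)\ge4p^{4\delta}/\pi_0$, Lemma 7 and independence across subjects show that $h$ passes Step 2 with probability at most $e^{-cnp}$. The number of net arrays is at most $\exp(Cp^{1+(1-\delta)/r})=e^{o(np)}$, since $n\ge p^{1/r}$. Hence $\mathcal E(\tilde f)\le Cp^{4\delta}$ with probability tending to one.

*Assignment.* Condition on the first half and on $(g_i,e_i)$ for a subject in the second half. By Bernstein's inequality, $g_i$ is $3\delta$-admissible except with probability $2p\exp(-cp^{2\delta})$. By Lemma 7, except with probability $e^{-cp}$, every $3\delta$-admissible vector is within Hamming distance $Cp^{12\delta}$ of $g_i$.

Fix $g\ne g_i$ within that distance. Write
$$
D_{it}(\tilde f,g_i)=o_t+\xi_t,\qquad D_{it}(\tilde f,g)=o_t+\tilde\xi_t,
$$
where $o_t$ contains $e_{it}$ and the covariates on which the labels agree. The pair $(\xi_t,\tilde\xi_t)$ is centered, independent of $o=(o_t)$, and bounded by $Cp^{12\delta}$. Furthermore,
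$$
E\tilde\xi_t^2-E\xi_t^2\ge(7\Delta/8)^2-(\Delta/8)^2\ge\Delta^2/2.
$$
Admissibility of $g_i$ implies $\max_t|o_t|\le Cp^{12\delta}$. Given any such $o$, the differences of squared residuals are independent, are bounded by $Cp^{24\delta}$, and have means at least $\Delta^2/2$. By Hoeffding's inequality, $g$ fits at least as well as $g_i$ with probability at most $\exp(-cT_1p^{-48\delta})$.

There are at most $\exp(Cp^{12\delta}\log p)$ such vectors, and $60\delta<1$. The error probability for one subject is thus at most $\exp(-p^c)$. A union bound over $n\le p^{1/\kappa}$ subjects, applied to both halves, proves exact recovery. The alignment in Step 4 is correct because both sets of initial curves are within $\Delta/20$ of the truth.

*Final fit.* It remains to analyze least squares with the true labels. Let $N=nT$, and let $\Phi_{it}$ stack the vectors $1\{g_{ij}=k\}B_J(X_{itj})$. Given the labels, the $\Phi_{it}$ are independent and satisfy $|\Phi_{it}|^2\le CpJ$. The mean of $N^{-1}\sum\Phi_{it}\Phi_{it}^\top$ is diagonal, with entries at least $\pi_0/2$.

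We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$. If its mean has smallest eigenvalue at least $\lambda$, then its own smallest eigenvalue is below $\lambda/2$ with probability at most $de^{-\lambda/(8b)}$.

Since $N\ge cp^{1+1/r}/\log p$, we have $N/(pJ)\ge N^c$ and $pJ^{-2r}\to0$. The normalized Gram matrix therefore has smallest eigenvalue at least $\pi_0/4$ with probability tending to one.

Let $\gamma$ stack the true spline coefficients. Given $(g_i,e_i)_{i\le n}$, the vectors $\Phi_{it}(Y_{it}-\Phi_{it}^\top\gamma)$ are independent. They are centered, because the basis is centered, the covariates are independent, and projection errors are orthogonal to the basis. Hence
$$
E\Big|\frac1N\sum_{i,t}\Phi_{it}(Y_{it}-\Phi_{it}^\top\gamma)\Big|^2\le\frac{CpJ(1+pJ^{-2r})}{N}.
$$
The least squares coefficients thus have squared error $O_P(pJ/N)$. Dividing by $p$ and adding the approximation error gives $L=O_P(J/N+J^{-2r})=O_P(\rho_+)$. All bounds are uniform over $\mathcal P$. ∎

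**Proof of Theorem 3.** Use the reference model. When the model is known, the other subjects carry no information about $g_i$. The optimal classifier satisfies $P(\widehat g_{ij}=g_{ij})-1/m_j=E\max_k\langle c_{jk}\rangle$. By Cauchy–Schwarz and Lemma 3,
$$
\frac1p\sum_jE\max_k\langle c_{jk}\rangle\le\Big(\frac1p\sum_{j,k}E\langle c_{jk}\rangle^2\Big)^{1/2}\le C\sqrt{T/p}.\qquad∎
$$
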